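# Bounding the Complexity of Prediction Profile Models Without Counting Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that needs only a few predictions about a partially observable environment can maintain them with a prediction profile model, which may be much smaller than a generative model. The upper bounds of Talvitie and Singh on the complexity of such models count belief states. However, that count can be infinite even in very small environments. In this paper we give bounds that hold however many beliefs there are. If the environment has $d$ hidden states, or linear dimension $d$, and each prediction of interest takes at most $k$ values, then the prediction profile system has linear dimension at most $k^{d-1}$. This bound is attained for all $k,d\ge2$. For POMDPs we also eliminate $k$. With $m$ action-observation pairs and arbitrary real probabilities, the linear dimension is either infinite or at most $m^{d^{O(d)}}$, and finite values as large as $m^{2^{\Omega(d)}}$ occur. Both bounds extend to abstractions with $d$ abstract states, under a condition on the observation likelihoods. We show that without such a condition the earlier bound by abstract beliefs is false.

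## 1. Introduction

To act well in a partially observable environment, an agent must remember something about its past. How much it must remember depends on what it wants to predict. A generative model predicts everything, and typically maintains a belief over hidden states that can take infinitely many values. Talvitie and Singh (2011), cited below as TS, proposed to model only the values of a few *predictions of interest*. When these values range over a finite set, they evolve as a discrete deterministic system, the *prediction profile system*, to which standard model-learning methods apply.

The approach is attractive only if the prediction profile system is simple. The central upper bound of TS, their Proposition 20, bounds its linear dimension by the number of distinct beliefs over a suitable abstraction of the hidden states. Their Corollaries 18 and 19 bound it by the numbers of predictive states and of belief states. All three numbers can be infinite when the predictions of interest take just two values. In that case these results do not even say that a finite model exists.

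In this paper we replace the number of beliefs by the dimension $d$ of the space in which they lie. Theorem 7 gives a finite-state model with at most $k^{d-1}$ states when each prediction takes at most $k$ values, and this is exactly the worst case. Theorem 11 shows that for POMDPs finiteness alone forces a bound, doubly exponential in $d\log d$ and independent of the probabilities. We also correct the hypotheses of TS Proposition 20.

We begin with an example and some notation. Sections 2 and 3 define the quantities to be bounded and the representations that bound them. Section 4 presents the results, and the longer proofs are in the appendix.

### 1.1 An Example

Consider a variant of Three Card Monte. The ace starts on the left or in the middle, with equal probability. Whenever the agent watches, the dealer picks one of two moves at random, and the agent sees which. One move swaps the outer cards. The other is a concealed shuffle. It leaves an outer ace alone, and sends a middle ace to each side with probability $1/4$.

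The agent may also turn over the middle card, or place a bet. Either action restarts the game. A bet wins with probability $1/4$, $1/2$ or $3/4$ as the ace is on the left, in the middle or on the right. The agent wants to know only its chance of winning a bet.

After $j$ shuffles in the current game, the belief is
$$\left(\tfrac34-2^{-j-2},\ \ 2^{-j-1},\ \ \tfrac14-2^{-j-2}\right)$$
or its mirror image. So there are infinitely many beliefs. Since the middle card can be inspected, there are also infinitely many predictive states. No two positions can be merged by an abstraction, because they give different chances of winning. Every upper bound of TS is therefore infinite.

Yet the chance of winning is always $3/8$ or $5/8$, and a machine with two states can track it. Theorem 7 shows that this is no accident: three hidden states and a two-valued prediction never require more than four states.

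### 1.2 Dynamical Systems and Predictions

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. Write $\Sigma=\mathcal A\times\mathcal O$ and $m=|\Sigma|$, and assume $m\ge2$. A *history* is a string in $\Sigma^*$ whose observations have positive probability, given its actions, from the start of time. The empty history is $h^0$.

A *test* $t$ is also a string over $\Sigma$. Its *prediction* $p(t\mid h)$ is the probability of seeing its observations if its actions are taken after $h$. The *system dynamics matrix* has rows indexed by histories, columns indexed by tests, and entries $p(t\mid h)$. Its rank is the *linear dimension* of the system (Singh, James, & Rudary, 2004).

A POMDP has a set $\mathcal S$ of hidden states, an initial distribution, and probabilities $\Pr(s',o\mid s,a)$. As in TS, an observation may depend on both the old and the new state. When discussing abstractions we allow $\mathcal S$ to be countably infinite.

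## 2. The Prediction Profile System

Fix a finite set $\mathcal T^I$ of tests of interest. The *prediction profile* at a history $h$ is $\phi(h)=(p(t\mid h))_{t\in\mathcal T^I}$. The prediction profile system $PP$ takes the elements of $\Sigma$ as its actions. On receiving $c$ after $h$, it emits $\phi(hc)$. Our upper bounds construct a particularly concrete model of this system.

**Definition 1.** A *profile machine* is a deterministic finite automaton over $\Sigma$ with labeled states, such that every history $h$ leads to a state labeled $\phi(h)$. The least number of states of a profile machine is $\operatorname{size}(PP)$, which is infinite if there is none.

The system $PP$ does not specify what follows an impossible action-observation pair, so its system dynamics matrix may have undefined entries (TS, Section 4.3.3). We leave a model free to do anything there.

**Definition 2.** A *completion* of $PP$ is an extension $\bar\phi$ of $\phi$ to all of $\Sigma^*$, with the same set of values. Its system dynamics matrix has a row for each string $w$ and a column for each sequence $c_1\rho_1\cdots c_j\rho_j$ of letters and profiles. The entry is $1$ if $\bar\phi(wc_1\cdots c_i)=\rho_i$ for all $i\le j$, and $0$ otherwise. The linear dimension $\dim(PP)$ is the least rank of such a matrix.

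In the constructions of Propositions 4, 9 and 13 every string is a history, so our lower bounds do not depend on this convention.

**Proposition 3.**

(a) *$\dim(PP)\le\operatorname{size}(PP)$.*

(b) *Suppose that a completion emits pairwise different profile sequences along one nonempty string $v$ when started after each of $w_1,\dots,w_q$. Then its matrix has rank at least $q$.*

(c) *There are at most $1+m\dim(PP)$ profiles.*

*Proof.* In a profile machine, give an arbitrary profile to each state that no history reaches. This defines a completion in which strings leading to the same state have equal rows, which proves (a). For (b), the rows $w_i$ and the columns that interleave $v$ with the $q$ sequences form an identity matrix. For (c), apply (b) to each one-letter string $v$, and add one for $\phi(h^0)$. □

## 3. Abstractions and Filters

This section identifies the structure that our bounds need. We start from the abstractions used by TS, and then pass to a linear representation that also covers predictive state representations.

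### 3.1 Abstracting the Hidden State

Let $\sigma$ map $\mathcal S$ onto a finite set $\mathcal S^\sigma$ of abstract states. The *abstract belief* $b_h$ is the distribution of the current abstract state given $h$. TS Proposition 20 assumes two properties.

1. For each $t\in\mathcal T^I$, the prediction $p(t\mid s)$ depends only on $\sigma(s)$.
2. For each $c=ao$, the probability $\Pr(\sigma(s')=S'\mid s,a,o)$, where defined, depends on $s$ only through $\sigma(s)$.

It concludes that $\dim(PP)$ is at most the number of abstract beliefs. Its proof updates the belief without reweighting the old state by the likelihood of the new observation. That likelihood can depend on information which $\sigma$ discards, and then the conclusion can fail.

**Proposition 4.** *For every $n\ge1$ there are a finite POMDP, a test of interest, and an abstraction with Properties 1 and 2, such that there are two abstract states and three abstract beliefs, but $\dim(PP)\ge n$.*

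*Proof.* A hidden state is a bit $y$ together with a clock in $\{0,\dots,n+1\}$, and $\sigma$ keeps only $y$. Initially $y$ is uniform and the clock is $0$. The observations are $0$ and $1$.

The action *wait* preserves $y$ and advances the clock, which stops at $n+1$. If the new clock value is $n$, the observation equals $y$ with probability $3/4$. Otherwise it is a fair coin. The action *probe* emits $1$ with probability $1/4+y/2$ and restarts the system. The test of interest is *probe* $1$.

Properties 1 and 2 are immediate, and $\Pr(y=1\mid h)$ takes the values $1/4$, $1/2$ and $3/4$. Let $c$ be the pair *wait* $1$. After $c^j$ with $0\le j<n$, the continuation $c^n$ first produces the profile $5/8$ at step $n-j$. Proposition 3(b) gives $\dim(PP)\ge n$. □

We therefore add a third property. It says that the likelihood *ratios* between abstract states do not depend on history.

3. For each $c=ao$ there is a function $\lambda_c:\mathcal S^\sigma\to[0,\infty)$, and for each history $h$ a number $\gamma(h,c)\ge0$, such that
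$$\Pr(o\mid h,S,a)=\gamma(h,c)\,\lambda_c(S)\qquad\text{whenever } b_h(S)>0.$$

Here $S$ is the abstract state at the end of $h$. The factor $\gamma$ may be arbitrarily complicated, and can absorb, for instance, the way a dealer chooses moves. The update used by TS is the case $\lambda_c\equiv1$. The identity abstraction of a finite POMDP has all three properties, with $\gamma\equiv1$.

### 3.2 Filters

Given matrices $M_c$ and a string $w=c_1\cdots c_j$, write $M_w=M_{c_1}\cdots M_{c_j}$. The empty product is the identity.

**Definition 5.** A *filter of dimension $d$* consists of a row vector $x\in\mathbb R^d$, real $d\times d$ matrices $M_c$ for $c\in\Sigma$, and column vectors $u$ and $r_t$ for $t\in\mathcal T^I$. It *admits* a string $w$ if $xM_w\ne0$. We require that $xM_wu\ne0$ for every admitted $w$, that every history be admitted, and that the *readout*
$$\psi_t(w)=\frac{xM_wr_t}{xM_wu}$$
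equal $p(t\mid w)$ whenever $w$ is a history. The filter is

- *exact* if it admits only histories;
- *nonnegative* if $x$ and all $M_c$ are nonnegative and $u$ is the all-ones vector $\mathbf 1$;
- *$k$-valued* if each readout takes at most $k$ values on admitted strings.

Its *state* at a history $h$ is the vector $xM_h/(xM_hu)$.

A filter need not be a generative model, since it need not assign the right probabilities to histories. An exact filter is $k$-valued precisely when each prediction of interest takes at most $k$ values.

**Proposition 6.**

(a) *A system of linear dimension $d$ has an exact filter of dimension $d$, whose states are its predictive states.*

(b) *An abstraction with $d$ abstract states and Properties 1–3 gives a nonnegative filter of dimension $d$, whose states are the abstract beliefs. It is exact if $\gamma$ is always positive.*

*Proof.* Part (a) is the usual predictive state representation (Littman, Sutton, & Singh, 2002). The functions $x_w:t\mapsto p(wt\mid h^0)$ span the row space of the system dynamics matrix, and $x_w\neq0$ exactly when $w$ is a history. The linear map sending $v$ to $t\mapsto v(ct)$ takes $x_w$ to $x_{wc}$, and serves as $M_c$. Let $r_t$ be evaluation at $t$, and let $u$ be $v\mapsto\sum_o v(ao)$ for a fixed action $a$.

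For (b), let $\tau_c(S,S')$ be the common value in Property 2, choosing any distribution for a row that is undefined. Put $M_c(S,S')=\lambda_c(S)\tau_c(S,S')$. For every history $h$ and every $c=ao$,
$$\Pr(o,S'\mid h,a)=\sum_s\Pr(s\mid h)\Pr(o\mid s,a)\,\tau_c(\sigma(s),S')=\gamma(h,c)\,(b_hM_c)(S').$$
If $hc$ is a history, then $b_{hc}$ is thus a positive multiple of $b_hM_c$. If it is not, and $\gamma(h,c)>0$, then $b_hM_c=0$. Take $x=b_{h^0}$, and let $r_t(S)$ be the common value in Property 1. □

In particular, every POMDP with $d$ hidden states has an exact nonnegative filter of dimension $d$.

The original Three Card Monte of TS has a 2-valued filter of dimension 3, whatever the dealer does. Swaps act by permutation matrices, and turning over a card either rules out the current position or leads to a known position. Every admitted string therefore leads to a multiple of a unit vector.

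## 4. Complexity of the Prediction Profile System

We now bound the complexity of $PP$ by the dimension of a filter. The first bound also uses the number of values that a prediction takes. The second assumes only that this number is finite.

### 4.1 Bounding the Linear Dimension

**Theorem 7.** *Suppose that there is a $k$-valued filter of dimension $d$. Let $b\le\infty$ be the number of its distinct states at histories. Then*
$$\dim(PP)\le\operatorname{size}(PP)\le\min\{b,\ k^{d-1}\}.$$

*Proof.* See Appendix A.1. □

The bound $b$ recovers TS Corollaries 18 and 19 and, with Property 3 added, TS Proposition 20. The new bound is $k^{d-1}$. It comes from a machine that remembers only a subspace containing the current belief, so that infinitely many beliefs can share one state. It does not depend on the numbers of actions, observations or tests of interest.

**Corollary 8.** *Suppose that each prediction of interest takes at most $k$ values. Then $\dim(PP)\le\operatorname{size}(PP)\le k^{d-1}$, where $d$ is any of the following:*

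- *the linear dimension of the original system;*
- *the number of hidden states of a POMDP for it;*
- *the number of abstract states of an abstraction with Properties 1–3 and positive $\gamma$.*

*Hence, for a system of finite linear dimension, the number of profiles, $\dim(PP)$ and $\operatorname{size}(PP)$ are either all finite or all infinite.*

*Proof.* Combine Theorem 7 with Propositions 6 and 3(c). □

TS assume finitely many profiles, and show that this is necessary for $PP$ to have finite linear dimension. For every finite POMDP, then, their assumption is also sufficient. The next result shows that $k^{d-1}$ cannot be lowered at all.

**Proposition 9.** *For all $k,d\ge2$ there is a POMDP with $d$ hidden states and a single one-step test of interest, taking $k$ values, for which $\dim(PP)=k^{d-1}$.*

*Proof.* The states are $0,\dots,d-1$, and the initial state is $0$. The observations are $0$ and $1$. There are three kinds of action.

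- For $0\le j<k$, the action $\mathit{push}_j$ moves any state to $1$ with probability $j/(2k)$. It moves a state $i\in\{1,\dots,d-2\}$ to $i+1$ with probability $1/2$. All remaining probability goes to state $0$. It emits a fair coin.
- The action *idle* preserves the state and emits a fair coin.
- The action *probe* emits $1$ with probability $3/4$ from state $d-1$ and $1/4$ from other states. It then moves to state $0$.

The test is *probe* $1$. Let $j_i$ be the index of the $i$th most recent push since the last probe (or since the start), and let $j_i=0$ if there is no such push. By induction, state $i\ge1$ has belief $j_i/(k2^i)$. The prediction is $1/4+j_{d-1}/(k2^d)$, which takes $k$ values.

All $k^{d-1}$ tuples $(j_1,\dots,j_{d-1})$ occur. One *idle* followed by $d-2$ copies of $\mathit{push}_0$ produces profiles that reveal $j_{d-1},\dots,j_1$ in turn. Proposition 3(b) gives the lower bound, and Corollary 8 the upper bound. □

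TS point out that their condition does not cover every simple prediction profile system. Filters do, in the following sense.

**Proposition 10.** *If $\dim(PP)$ is finite and each prediction of interest takes at most $k$ values, then there is a $k$-valued filter of dimension $\dim(PP)+|\mathcal T^I|$.*

*Proof.* Take a completion of least rank, and let $R_w$ be the row of $w$. For every letter $c$ and column $\kappa$,
$$R_{wc}(\kappa)=\sum_\rho R_w(c\rho\kappa),\qquad \bar\phi(wc)=\sum_\rho R_w(c\rho)\,\rho,\qquad 1=\sum_\rho R_w(c\rho),$$
where the sums run over the finitely many profiles. So the pair $(R_w,\bar\phi(w))$ is updated linearly. The third identity supplies $u$, and the last $|\mathcal T^I|$ coordinates supply the readouts. □

For a single test, the least dimension $d$ of a $k$-valued filter therefore satisfies $d-1\le\dim(PP)\le k^{d-1}$.

### 4.2 Bounding the Number of Prediction Profiles

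It remains to ask how large a finite $k$ can be. Linear dimension alone places no limit on it. Let one action add $2\pi/q$ to an angle $\theta$, initially $0$, and emit a fair coin. Let another emit $1$ with probability $\frac12+\frac14\cos\theta$ and reset $\theta$. This relative of the probability clock (Jaeger, 2000) has $m=4$ and linear dimension at most $3$, but the prediction takes $\lfloor q/2\rfloor+1$ values.

A POMDP with few hidden states cannot behave in this way, whatever its probabilities are.

**Theorem 11.** *Suppose that there is a nonnegative filter of dimension $d$ whose readouts take finitely many values. Let $L=(3136\,d^7)^d$. Then every admitted string of length at least $L$ has a nonempty consecutive segment whose deletion leaves an admitted string with the same readouts. Consequently,*
$$\dim(PP)\le\operatorname{size}(PP)\le m^{(4d)^{7d}}.$$

*Proof.* See Appendix A.2. □

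Deleting the segment may well change the belief, since there may be infinitely many beliefs. The proof finds a run of segments that all mix the same groups of hidden states. It then shows that a readout which remembered the middle of this run would have to take infinitely many values.

**Corollary 12.** *Consider a POMDP with $d$ hidden states, or with an abstraction onto $d$ states that has Properties 1–3 and positive $\gamma$. If there are finitely many profiles, then each occurs at a history of length less than $(4d)^{7d}$. Moreover, both the number of profiles and $\dim(PP)$ are at most $m^{(4d)^{7d}}$.*

*Proof.* The filter of Proposition 6(b) is exact, so Theorem 11 shortens any history of length at least $L$ without changing its profile. A profile machine has a state for each profile. □

The learning algorithm of TS searches for profiles among short histories, as a heuristic. Corollary 12 gives a cutoff that always suffices. The cutoff is large, but no bound of a much smaller order is possible.

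**Proposition 13.** *For all $q\ge d\ge4$ there is a POMDP with $d$ hidden states, $m=2(q+d-1)$ action-observation pairs, and a single one-step test of interest, such that the number of profiles and $\dim(PP)$ are both finite and at least*
$$q^{2^{d-3}}\ge m^{2^{d-4}}.$$

*Proof.* See Appendix A.3. □

Fewer than $m^\ell$ strings have length less than $\ell$. So in this POMDP some profile first appears at length at least $2^{d-4}$.

For deleting a segment, the order $d^{\Theta(d)}$ of the threshold $L$ is optimal. Take an action for every permutation of the $d$ states, each emitting a fair coin, together with a probe that restarts the system. For a generic initial belief and generic probe probabilities, distinct permutations give distinct predictions. Choose a string of length $d!-1$ whose prefixes realize all $d!$ permutations. None of its nonempty segments multiplies to the identity, so deleting any one of them changes the prediction.

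## 5. Related Work

Prediction profile systems, and the question of their linear dimension, are due to TS. They bound the number of profiles in special cases, including the Det-POMDPs of Littman (1996). Each of those cases has finitely many beliefs or abstract beliefs. We know of no later improvement of their bounds.

A readout is a ratio of two weighted automata, and the closest techniques come from that literature. The idea of using the members of an invariant finite union of subspaces as automaton states is due to Bell and Smertnig (2021), who call the least such union the *linear hull*. The existence of some finite machine in Theorem 7 can be derived from their construction. Our contribution there is the exact worst-case size and linear dimension. The count by successive hyperplane sections is a linear version of a familiar Bézout-type argument (Heintz, 1983).

For rational matrices, Bell and Smertnig (2023) and Benalioua, Lhote, and Reynier (2024) obtain doubly exponential bounds on the size of the linear hull. These give doubly exponential bounds on a finite number of profiles when the probabilities are rational. That route is closed for real probabilities. A positive $3\times3$ stochastic matrix can contract the simplex while rotating it by $2\pi/q$, and its linear hull then has at least $q/2$ components. Guttenberg, Lhote, Shirmohammadi, and Worrell (2026) decide determinizability of rational weighted automata in polynomial space. In our terms, that problem asks whether there are finitely many predictive states, which our theorems do not require.

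When observations carry no information and the probabilities are rational, finiteness of a prediction reduces to finiteness of a matrix monoid. Bumpus, Haase, Kiefer, Stoienescu, and Tanner (2020) show that every element of a finite monoid of rational $d\times d$ matrices is a product of $2^{O(d^2\log d)}$ generators. Ait El Manssour, Guttenberg, Lhote, Shirmohammadi, and Worrell (2026) bound the bit size of the elements by a polynomial in the size of the generators. For predictions, Theorem 11 gives length $2^{O(d\log d)}$. It also allows informative observations, real entries and infinite monoids.

Lemma 16 below is related to the Ramsey theorem of Jecker (2021), which finds $K$ consecutive segments with the same idempotent pattern of zeros. Using his theorem in our proof would give length $2^{O(d^4)}$, and he shows that this stronger conclusion requires length $K^{\Omega(d^2)}$. We ask for agreement only on the diagonal blocks. In Lemma 17, Step 2 is the standard argument for locally trivial semigroups (Pin, 1986), and Step 3 uses a chain of subspaces as in the theory of definite probabilistic automata (Paz, 1971).

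## 6. Conclusions and Future Directions

The complexity of a prediction profile system can be bounded without counting beliefs. With $d$ hidden states and $k$ values per prediction, the worst-case linear dimension is exactly $k^{d-1}$. If the predictions are known only to take finitely many values, the worst case for POMDPs is doubly exponential. The same bounds apply to abstract states when the likelihood ratios between them do not depend on history.

The second result leaves a gap. The lower bound is $m^{2^{\Omega(d)}}$ and the upper bound is $m^{2^{O(d\log d)}}$. The permutation example shows that deleting one segment at a time cannot remove the logarithm. Our results also concern the existence of models, and give no guarantee for learning them. Proposition 9 shows that a filter can be exponentially smaller than any POMDP model of $PP$, which suggests trying to learn filters directly.

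## Appendix A.

### A.1 Proof of Theorem 7

We state the main step without reference to histories, because it is used again in Appendix A.2.

**Lemma 14.** *Let $x\in\mathbb R^d$ be a nonzero row vector, let $M_c$ be real matrices indexed by a finite alphabet, and let $u$ and $r_t$ be column vectors. Suppose that $xM_wu\neq0$ whenever $xM_w\ne0$, and that on these strings each ratio $\psi_t(w)=xM_wr_t/xM_wu$ takes at most $k$ values. Then a deterministic automaton with at most $k^{d-1}$ states outputs $(\psi_t(w))_t$ on every string with $xM_w\ne0$.*

*Proof.* Let $Y_t$ be the set of values of $\psi_t$, and define
$$Z=\{v\in\mathbb R^d:\ \text{for all } w,t \text{ there is } y\in Y_t \text{ with } vM_w(r_t-yu)=0\}.$$
Then $x\in Z$, the set $Z$ is closed under scalar multiplication, and $ZM_c\subseteq Z$ for every $c$.

We claim that for every subspace $V$ of dimension $e\ge1$, the set $Z\cap V$ is a union of at most $k^{e-1}$ subspaces. This is clear if $e=1$ or $V\subseteq Z$. Otherwise choose $v_0\in V\setminus Z$, with $w$ and $t$ witnessing $v_0\notin Z$. For each $y\in Y_t$, the subspace
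$$V_y=\{v\in V: vM_w(r_t-yu)=0\}$$
omits $v_0$, so it has dimension $e-1$. Since $Z\cap V=\bigcup_y(Z\cap V_y)$, the claim follows by induction.

Thus $Z$ is a union of subspaces $Z_1,\dots,Z_q$ with $q\le k^{d-1}$. These are the states of the automaton. A real subspace contained in a finite union of subspaces lies in one of them. So for each $i$ and $c$ there is a $j$ with $Z_iM_c\subseteq Z_j$, and we let $c$ lead from $Z_i$ to $Z_j$. For the same reason, for each $i$ and $t$ there is a value $y_{i,t}\in Y_t$ with $v(r_t-y_{i,t}u)=0$ for all $v\in Z_i$. Label $Z_i$ with $(y_{i,t})_t$, and start at a subspace containing $x$.

The state $Z_i$ reached by $w$ contains $xM_w$. If $xM_w\ne0$, then $xM_wu\neq0$, and hence $\psi_t(w)=y_{i,t}$. □

*Proof of Theorem 7.* Every history is admitted, so Lemma 14 gives a profile machine with at most $k^{d-1}$ states.

If $b$ is finite, the filter states themselves form a profile machine. The state at $h$ determines $\phi(h)$, and together with $c$ it determines the state at $hc$ whenever $hc$ is a history. The remaining transitions can be chosen arbitrarily. Proposition 3(a) completes the proof. □

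### A.2 Proof of Theorem 11

The proof has a combinatorial part and a spectral part, linked by the following notion.

**Definition 15.** A family of nonnegative $n\times n$ matrices is *uniform* if there is an ordered partition of the indices into classes such that

- every matrix of the family is block upper triangular, and
- each diagonal block is either entrywise positive in every matrix, or zero in every matrix.

Nonempty products of members of a uniform family have the same form. The next lemma finds a uniform family inside any long product. Write $N[s,t]=N_{s+1}\cdots N_t$ for $s\le t$.

**Lemma 16.** *Let $n,K\ge1$, and put $G=2K+1$ and $R=4Gn$. Let $N_1,\dots,N_\ell$ be nonnegative $n\times n$ matrices with $\ell+1\ge n!\,R^{2n}$. Then there are times $0\le t_0<\dots<t_K\le\ell$ such that the matrices $N[t_{j-1},t_j]$, $1\le j\le K$, form a uniform family.*

*Proof.* A *configuration* consists of a nonempty set $C\subseteq\{0,\dots,\ell\}$ of times, an ordered partition $\Pi$ of the indices, and a set $D$ of *marked* indices. For all $s<t$ in $C$, we require that $N[s,t]$ be block upper triangular for $\Pi$ and have a positive diagonal entry at each marked index. The *weight* of the configuration is
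$$\frac{|C|\;R^{|\Pi|+|D|}}{\prod_{I\in\Pi}|I|!}.$$

Choose a configuration of maximum weight. The configuration with all times, one class and no marks has weight at least $R^{2n+1}$. Since $|\Pi|+|D|\le2n$, the chosen one has $|C|\ge R$. Maximality has two further consequences for any $C'\subseteq C$.

(i) If $i\notin D$ and $N[s,t](i,i)>0$ for all $s<t$ in $C'$, then $|C'|\le|C|/R$. Otherwise, restricting to $C'$ and marking $i$ would increase the weight.

(ii) Let $J$ be a nonempty proper subset of a class $I$. If $N[s,t]$ vanishes on $J\times(I\setminus J)$ for all $s<t$ in $C'$, then
$$|C'|\le \frac{|C|}{R\binom{|I|}{|J|}}.$$
Otherwise, restricting to $C'$ and replacing $I$ by $I\setminus J$ followed by $J$ would increase the weight.

Divide $C$ into consecutive groups $C_0,\dots,C_{2K}$, each of size at least
$$\lfloor |C|/G\rfloor\ge |C|/(2G)=2n|C|/R.$$
Let $f_g$ and $l_g$ be the first and last times in $C_g$.

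*Classes without a mark.* For such a class $I$, we claim that $N[f_g,l_g]$ vanishes on $I\times I$. Suppose not. Diagonal blocks multiply and all entries are nonnegative, so there are indices $i_t\in I$, for $t\in C_g$, with $N[s,t](i_s,i_t)>0$ for all $s<t$ in $C_g$. Some index occurs at least $|C_g|/n\ge2|C|/R$ times. This contradicts (i).

*Classes with a mark.* Fix a marked index $i$ in such a class $I$. For $t\in C_g$, put
$$F_t=\{j\in I:N[f_g,t](i,j)>0\},\qquad E_t=\{j\in I:N[t,l_g](j,i)>0\}.$$
Both sets contain $i$. If $s<t$ and $F_s=F_t=J$, then $N[s,t]$ vanishes on $J\times(I\setminus J)$. Summing (ii) over the nonempty proper subsets $J$ shows that $F_t\ne I$ for at most $(|I|-1)|C|/R$ times in $C_g$. Likewise, if $E_s=E_t=I\setminus J$, then $N[s,t]$ vanishes on $J\times(I\setminus J)$. So the same bound holds for the times with $E_t\ne I$.

Over all marked classes, fewer than $2n|C|/R$ times of $C_g$ are excluded. Hence each group contains a time $s_g$ at which $F_{s_g}=E_{s_g}=I$ for every marked class $I$. Put $t_j=s_{2j}$.

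For indices $j,j'$ in a marked class,
$$N[s_g,s_{g+2}](j,j')\ge N[s_g,l_g](j,i)\;N[l_g,f_{g+2}](i,i)\;N[f_{g+2},s_{g+2}](i,j')>0.$$
For an unmarked class, the diagonal block of $N[s_g,s_{g+2}]$ has the zero block of $N[f_{g+1},l_{g+1}]$ as a factor. So the family is uniform. □

Write $\operatorname{spr}(A)$ for the spectral radius of $A$. We use two standard facts (Horn & Johnson, 2013, Chapter 8). First, by Perron's theorem, the spectral radius of an entrywise positive matrix is a positive eigenvalue, and every other eigenvalue has smaller modulus. Second, $0\le A\le B$ entrywise implies $\operatorname{spr}(A)\le\operatorname{spr}(B)$.

Also, the sum of the entries of a nonnegative matrix is at least its spectral radius. So if $A\ge0$ and the vectors $\alpha,\beta$ are entrywise positive, there is a constant $\kappa>0$ with
$$\alpha A^j\beta\ge\kappa\,\operatorname{spr}(A)^j\qquad\text{for all } j\ge1.\tag{1}$$

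**Lemma 17.** *Let $N_1,\dots,N_K$ be a uniform family of $n\times n$ matrices with no zero row or column. Let $\alpha$ be a positive row vector, $\beta$ a positive column vector, and $\eta$ a real column vector. Suppose that*
$$\chi(z)=\frac{\alpha N_z\eta}{\alpha N_z\beta}$$
*takes finitely many values on $\{1,\dots,K\}^*$. Then $\chi(pzs)=\chi(ps)$ for all strings $p,z,s$ with $|p|,|s|\ge n^2$.*

*Proof.* All vectors $\alpha N_z$ and $N_z\beta$ are entrywise positive. In particular the matrices are not nilpotent, so at least one diagonal block is positive.

Write $z\equiv z'$ if $\chi(pzs)=\chi(pz's)$ for all $p$ and $s$. This equivalence respects concatenation. By Lemma 14, a finite automaton computes $\chi$. Strings that induce the same map on its states are equivalent, so there are finitely many equivalence classes, say $q$. Call a nonempty string $e$ *idempotent* if $ee\equiv e$.

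*Step 1: if $e$ is idempotent, then $eze\equiv e$ for every $z$.*

Put $v=eze$, so that $ev\equiv v\equiv ve$. Let $A=N_e$ and $B=N_v$. Fix $p$ and $s$, and put $y_j=\chi(p\,e\,v^j s)$ for $j\ge0$. We must show that $y_1=y_0$.

Let $\mu=\operatorname{spr}(B)>0$. By Perron's theorem applied to the positive diagonal blocks, $\mu$ is the only eigenvalue of $B$ of modulus $\mu$. The Jordan form of $B$ therefore gives real polynomials $P,Q$ with
$$\alpha N_pAB^jN_s\eta=\mu^j(P(j)+o(1)),\qquad \alpha N_pAB^jN_s\beta=\mu^j(Q(j)+o(1)).$$
By (1), $Q$ is not the zero polynomial. So $y_j$ has a limit in $[-\infty,\infty]$. Since it takes finitely many values, it is eventually equal to a constant $y$.

Suppose that some $y_j$ differs from $y$, and take the largest such $j$. Put
$$\alpha'=\alpha N_pAB^j,\qquad \beta'=N_s\beta,\qquad \delta=N_s(\eta-y\beta).$$
If $w$ is a concatenation of any number of copies of $e$ and exactly $i$ copies of $v$, then $ev^jw\equiv ev^{j+i}$. Hence
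$$\alpha'N_w\delta=(y_{j+i}-y)\,\alpha'N_w\beta',$$
which is zero for $i\ge1$. Expanding the power, we obtain for every real $\varepsilon$ and every $\ell\ge1$
$$\alpha'(A-\varepsilon B)^\ell\delta=(y_j-y)\,\alpha'A^\ell\beta'.\tag{2}$$

Choose $\varepsilon>0$ so small that the positive diagonal blocks of $A$ remain positive in $A-\varepsilon B$. The same blocks are positive in $B$. So for some $\theta<1$, every diagonal block of $A-\varepsilon B$ is nonnegative and at most $\theta$ times the corresponding block of $A$. Both matrices are block triangular, and therefore
$$\operatorname{spr}(A-\varepsilon B)\le\theta\operatorname{spr}(A)<\operatorname{spr}(A).$$
The left side of (2) is thus $o(\operatorname{spr}(A)^\ell)$. By (1), the right side is not. This contradiction shows that all $y_j$ are equal.

*Step 2: the conclusion holds when $|p|,|s|\ge q$.*

For idempotents $e,f$ and any string $w$, Step 1 gives
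$$ewf\equiv ew(fef)=(e\,wf\,e)f\equiv ef.$$
If $|p|\ge q$, then two prefixes of $p$ are equivalent. So $p=p_1vp_2$ with $v$ nonempty and $p_1v\equiv p_1$. Some power $e$ of $v$ is idempotent, and $p\equiv p_1ep_2$. In the same way $s\equiv s_1fs_2$ with $f$ idempotent. Then $pzs\equiv p_1efs_2$ for every $z$, including the empty string.

*Step 3: length $n^2$ suffices.*

Define subspaces of row vectors and of column vectors in $\mathbb R^{n^2}$ by
$$V_j=\operatorname{span}\{\alpha N_p\otimes\alpha N_p:|p|\ge j\},$$
$$W_j=\operatorname{span}\{N_s\eta\otimes N_s\beta-N_s\beta\otimes N_s\eta:|s|\ge j\}.$$
We have $V_{j+1}=\sum_iV_j(N_i\otimes N_i)\subseteq V_j$. Once two consecutive terms agree, the chain is constant. So $V_j=V_{n^2}$ for all $j\ge n^2$, and likewise $W_j=W_{n^2}$.

Clearing denominators, the equality $\chi(pzs)=\chi(ps)$ is equivalent to
$$(\alpha N_p\otimes\alpha N_p)\,(N_z\otimes \mathrm{Id})\,(N_s\eta\otimes N_s\beta-N_s\beta\otimes N_s\eta)=0.$$
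By Step 2, the bilinear form with matrix $N_z\otimes\mathrm{Id}$ vanishes on $V_j\times W_j$ for $j=\max\{q,n^2\}$. Hence it vanishes on $V_{n^2}\times W_{n^2}$. □

*Proof of Theorem 11.* Let $w$ be admitted, with $|w|\ge L$. Each of the $|w|+1$ cuts $w=w'w''$ gives a pair of sets, the supports of $xM_{w'}$ and of $M_{w''}\mathbf 1$. Some pair $(X,Y)$ is shared by at least
$$L/4^d=(784\,d^7)^d\ge d!\,(28d^3)^{2d}$$
cuts. Call these cuts *selected*. Put $U=X\cap Y$ and $n=|U|$. Since $xM_w\mathbf 1>0$, we have $n\ge1$.

Let $v$ be a segment between two selected cuts. Multiplication by $M_v$ takes nonnegative row vectors with support $X$ to vectors with support $X$. It also takes nonnegative column vectors with support $Y$ to vectors with support $Y$. In particular, if $M_v(i,j)>0$, then
$$i\in X\Rightarrow j\in X,\qquad j\in Y\Rightarrow i\in Y.\tag{3}$$

Let $N_v$ be the restriction of $M_v$ to $U\times U$. Each $i\in U$ lies in $Y$, so $M_v(i,j)>0$ for some $j\in Y$, and (3) gives $j\in U$. Thus $N_v$ has no zero row, and by symmetry no zero column.

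Now take any product of such matrices $M_v$, in any order and with repetitions. By (3), a path of positive entries that starts in $X$ and ends in $Y$ stays in $U$. Hence the product is zero on $X\times Y$ outside $U\times U$, and on $U\times U$ it equals the product of the $N_v$.

Apply Lemma 16, with $K=2d^2+1$, to the matrices $N_v$ of the segments between consecutive selected cuts. Here $G\le7d^2$ and $R\le28d^3$, so there are enough cuts. We obtain
$$w=w'v_1\cdots v_Kw'',$$
where all the displayed cuts are selected, each $v_j$ is nonempty, and $N_{v_1},\dots,N_{v_K}$ is a uniform family.

Fix $t\in\mathcal T^I$. Let $\alpha$, $\beta$ and $\eta$ be the restrictions to $U$ of $xM_{w'}$, $M_{w''}\mathbf 1$ and $M_{w''}r_t$. The first two are positive. The rows of $M_{w''}$ outside $Y$ are zero, so $M_{w''}r_t$ vanishes outside $Y$. For $z=z_1\cdots z_j$ in $\{1,\dots,K\}^*$, put $w(z)=w'v_{z_1}\cdots v_{z_j}w''$. Then
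$$xM_{w(z)}\mathbf 1=\alpha N_{v_{z_1}}\cdots N_{v_{z_j}}\beta>0,\qquad xM_{w(z)}r_t=\alpha N_{v_{z_1}}\cdots N_{v_{z_j}}\eta.$$
So every $w(z)$ is admitted, and $z\mapsto\psi_t(w(z))$ satisfies the hypotheses of Lemma 17. The middle segment $v_{d^2+1}$ has $d^2\ge n^2$ segments on each side, so deleting it preserves $\psi_t$. This segment does not depend on $t$, which proves the first assertion.

Every value of a readout is therefore attained by a string of length less than $L$, and the filter is $m^L$-valued. Theorem 7 gives $\operatorname{size}(PP)\le m^{(d-1)L}$. Finally, $(d-1)L\le(6272\,d^7)^d\le(4d)^{7d}$. □

### A.3 Proof of Proposition 13

Put $n=d-3$. The hidden states are $0,\dots,n$, *win* and *lose*. Let $\theta_i=q^{-2^i}$, and note that $\sum_i\theta_i<1$. The system starts in state $i$ with probability $\theta_i$, and otherwise in *lose*. The observations are $0$ and $1$. There are $q+d-1$ actions.

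- For $1\le j\le n$, the action $\mathit{split}_j$ moves state $j$ to each $i<j$ with probability $\theta_i$, and otherwise to *lose*. It fixes all other states.
- For $0\le c<q$, the action $\mathit{keep}_c$ moves state $0$ to *win* with probability $c/q$, and otherwise to *lose*. It fixes all other states.
- The action *idle* fixes all states.
- The action *probe* emits $1$ with probability $3/4$ from *win* and $1/4$ from other states. It then moves to *lose*.

Every action except *probe* emits a fair coin. The test of interest is *probe* $1$, whose prediction is $\frac14+\frac12\Pr(\mathit{win}\mid h)$.

We first check finiteness. After a probe, the belief stays concentrated on *lose*. Before that, consider the sum of $2^i$ over the numbered states $i$ of positive belief. Every action that changes the belief strictly lowers this sum. So there are finitely many beliefs, and both the number of profiles and $\dim(PP)$ are finite.

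For the lower bound, define sequences of actions recursively. Let $\mathit{clear}_0$ be a single keep action, and let
$$\mathit{clear}_j=\mathit{split}_j\ \mathit{clear}_0\ \mathit{clear}_1\cdots\mathit{clear}_{j-1}.$$
The index of each keep action is chosen separately. By induction, if the states below $j$ have zero belief, then $\mathit{clear}_j$ leaves states $0,\dots,j$ with zero belief and does not affect the higher numbered states.

Now run $\mathit{clear}_0\,\mathit{clear}_1\cdots\mathit{clear}_n$ from the start. By the same induction, its keep actions correspond one-to-one to the $2^n$ descending sequences $n\ge i_1>\dots>i_r=0$. At the keep action for such a sequence, state $0$ has belief
$$\theta_{i_1}\cdots\theta_{i_r}=q^{-(2^{i_1}+\dots+2^{i_r})}.$$
These exponents are distinct. The chosen indices therefore occupy distinct digits in the base-$q$ expansion of the final probability of *win*, which takes $q^{2^n}$ values.

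The action *idle* emits the current profile again, so Proposition 3(b) gives $\dim(PP)\ge q^{2^n}$. Finally, $m\le4q\le q^2$, and hence $q^{2^{d-3}}\ge m^{2^{d-4}}$. □
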